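# Convergence Analysis of Tsetlin Machines with Wrong Labels: Every Boolean Function at Every Noise Rate below 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tsetlin Machine (TM) learns conjunctive clauses with teams of finite automata. Its convergence theorem for general Boolean functions, due to Zhang, Jiao and Granmo (2026), requires correct labels, and that paper leaves ε-optimality under wrong labels open. We prove ε-optimality for every Boolean function other than the constant 0, every input distribution with full support, and every noise rate $\delta\in(0,1/2)$. With explicit hyperparameters and unchanged feedback rules, the TM classifies all inputs correctly with probability at least $1-\varepsilon$. This holds from every initial state and at every time after a burn-in. The number of clauses and the burn-in are polynomial in $1/\varepsilon$, with a degree that depends only on $\delta$. The result extends to TMs with both clause polarities.

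## 1 Introduction

A TM (Granmo, 2018) classifies Boolean inputs by a vote among clauses. Within each clause, every literal has a Tsetlin Automaton (TA) (Tsetlin, 1961) that includes or excludes it. Two types of random feedback train the TAs. A granularity $s$ sets the rate at which literals are forgotten, and a target $T$ regulates how often feedback is given.

Zhang et al. (2022) studied one clause on one bit, with and without noise. Jiao et al. (2022) treated noise-free XOR. Belaid et al. (2025) analyzed conjunctions under a simplified rule in which the literals evolve independently. The closest work is Zhang et al. (2026). Its Theorems 7 and 9 state that the TM almost surely learns a general function from correct labels, also with irrelevant bits, when $T\le\lfloor m/n_c\rfloor$. Here $m$ counts the clauses and $n_c$ the sub-pattern clusters. For wrong labels, its Theorem 3 says that the TM is non-absorbing on AND, OR and XOR. Its Remark 4 notes that the TM still learns in experiments, and leaves a proof of PAC learnability or ε-optimality open.

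We extend the general learning theorem to wrong labels, with ε-optimality in place of absorption. By this we mean that for each $\varepsilon$, some choice of hyperparameters makes the whole classifier correct with probability at least $1-\varepsilon$ at every sufficiently late time. Under noise, clauses keep forgetting sub-patterns and finding others. This movement restores forgotten sub-patterns, but it also causes false positives. We show that a clause is exponentially more likely to store any given sub-pattern, however rare or isolated, than to be in a state that can cause a false positive. We then choose the number of clauses between the two scales.

Learning under random classification noise is classical (Angluin & Laird, 1988), and for a fixed number of bits a table of majority labels suffices. The question here is whether the TM's own update rule succeeds. Our general tools are also standard: fluid limits (Dai, 1995), piecewise linear Lyapunov functions (Dai & Weiss, 1996), and changes of measure for transitions between metastable states (Shwartz & Weiss, 1995; Freidlin & Wentzell, 2012).

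## 2 Notations of the TM

An input is $x\in\{0,1\}^n$, and the $2n$ literals are its bits and their negations. The state of a clause is a vector $z\in\{-N+1,\dots,N\}^{2n}$. Literal $\ell$ is included when $z_\ell\ge1$.

A clause *covers* $x$ if all its included literals are true on $x$. It is *silent* if it covers no input, that is, if it includes both literals of some bit. The TM has $m$ clauses, of which $V(x)$ cover $x$. In testing it outputs 1 when at least $Th$ non-empty clauses cover $x$. As in Zhang et al. (2026), all clauses have positive polarity until Section 4.

**Training:** Given a sample $(x,y)$, each clause is selected independently with probability

$$u_1=\frac{T-\min(T,V(x))}{2T}\ \text{ if }y=1,\qquad u_2=\frac{T+\min(T,V(x))}{2T}\ \text{ if }y=0. \tag{1}$$

The TAs of a selected clause move independently according to Table 1. A move that would leave the state range is discarded.

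| | Covers $x$, literal true | Covers $x$, literal false | Does not cover $x$ |
|---|---|---|---|
| Type I ($y=1$) | $+1$ with prob. $1-1/s$ | $-1$ with prob. $1/s$ | $-1$ with prob. $1/s$ |
| Type II ($y=0$) | no move | $+1$ | no move |

*Table 1: The feedback of Granmo (2018), written as moves of $z_\ell$.*

**Example:** Mislabelled samples $([1,1],0)$ can turn $x_1\wedge x_2$ into $x_1\wedge x_2\wedge\neg x_2$, as observed by Zhang et al. (2026). The new clause is silent, but $x_1$ and $x_2$ may still be deeply included. One decrement of $\neg x_2$ then restores it.

## 3 Convergence Analysis for the $n$-bit Case under Random Noise

Let $f:\{0,1\}^n\to\{0,1\}$ not be identically 0. It may ignore any of the bits. Call $x$ *positive* if $f(x)=1$ and *negative* otherwise. Samples are independent and identically distributed, and every input has non-zero probability. Write $q(x)=P(y=1\mid x)$. For some $\delta\in(0,1/2)$, assume

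$$q(x)=1-\delta\ \text{ for positive }x,\qquad \delta\le q(x)<\tfrac12\ \text{ for negative }x. \tag{2}$$

This includes the case where every label is flipped with probability $\delta$. Put $\eta=1-\delta$, $\gamma=1-2\delta$, and

$$c=\log(2\eta),\qquad \kappa=\frac{\eta\log(2\eta)+\delta\log(2\delta)}{\gamma},\qquad \lambda=c-\kappa=\frac{\delta}{\gamma}\log\frac1{4\eta\delta}. \tag{3}$$

Then $0<\lambda<c$. Asymptotic notation refers to $N\to\infty$. Constants may depend on $n$ and the sample distribution, but not on the initial state, on $T$, or on time.

**Theorem 1.** *Assume Eq. (2), and set*

$$s=e^{4cN},\qquad m=\big\lceil s\,e^{(c-\lambda/2)N}\big\rceil,\qquad T\ge s,\qquad Th=1,\qquad H=\big\lceil Ne^{5cN}\big\rceil .$$

*For all sufficiently large $N$, every initial state and every $t\ge H$,*

$$P\big(\text{after $t$ samples, the TM outputs $f(x)$ on every input $x$}\big)\ \ge\ 1-e^{-\lambda N/5}.$$

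*Moreover, almost surely, the limiting fraction of times at which the TM differs from $f$ is at most $e^{-\lambda N/5}$.*

For small $\varepsilon$, the choice $N=\lceil(5/\lambda)\log(1/\varepsilon)\rceil$ gives error at most $\varepsilon$. Then $s$, $m$ and $H$ are all $O(\varepsilon^{-25c/\lambda}\log(1/\varepsilon))$. Since $m/s\to\infty$, the value $T=\lfloor m/n_c\rfloor$ from the noise-free theorem is allowed.

The proof uses five lemmas. Lemmas 1–3 describe how an idealized clause keeps, finds and changes a sub-pattern. Lemma 4 combines them, and Lemma 5 connects the idealized clause to the TM.

**The limit chain.** For large $s$, a clause falls silent between consecutive decrements. We therefore define a Markov chain $(Z_k)$ on silent states. A step lowers one uniformly chosen literal $\ell$. If the clause is still silent, the step ends. Otherwise a *burst* follows, in which fresh samples are drawn and uncovered ones are ignored:

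- A covered sample $(x,1)$ raises all literals true on $x$.
- The first covered sample $(x,0)$ raises all literals false on $x$ and ends the step.

Each covered sample ends the burst with probability at least $\delta$. Throughout a burst, $z_\ell=0$ and $\neg\ell$ is included. Hence the last sample includes $\ell$ again, and the new state is silent.

A silent state is *at $x$* if $z_\ell\ge1$ for the literals true on $x$ and $z_\ell\le1$ for those false on $x$. The highest false literal then has state exactly 1. We use three special cases:

- The *corner* $z^x$ has all true literals at $N$ and all false literals at 1.
- A state is *ready for $x$* if it is at $x$ and includes exactly one false literal.
- A state is *safe* if it is at a positive input and all true literals have state at least 2.

**Lemma 1.** *Let $x$ be positive and $Z_0=z^x$. With probability $1-O((k+1)e^{-cN})$, the states $Z_0,\dots,Z_k$ are all at $x$, with every true literal in a state at least $n+1$.*

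**Lemma 2.** *(a) From every silent state, the chain visits the corner of some positive input within $N^2$ steps with probability at least $e^{-o(N)}$. (b) From every state at a positive input $x$, the same holds for the corner $z^x$.*

Lemma 1 is proved in Appendix A. Lemma 2 is proved in Appendix C, with tools from Appendix B. The next lemma, proved in Appendix D, bounds the cost of moving between sub-patterns. Two inputs are *neighbours* if they differ in one bit.

**Lemma 3.** *Let $x\ne x'$ be positive and $Z_0=z^x$. The probability of reaching a state at $x'$ within $N^2$ steps is at least*

*(a) $e^{-cN-o(N)}$ if $x'$ is a neighbour of $x$;*

*(b) $e^{-(c+\kappa)N-o(N)}$ if $x$ has a negative neighbour.*

Part (b) does not depend on the distance from $x$ to $x'$. The clause crosses to the negative neighbour, where the samples help to erase what it has stored.

**Lemma 4.** *For every silent initial state, every $k\ge e^{cN}$ and every positive $x$,*

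$$P(Z_k\text{ is not safe})\le e^{-cN+o(N)},\qquad P(Z_k\text{ is ready for }x)\ge e^{-\kappa N-o(N)}.$$

**Proof of Lemma 4:** Fix $\xi\in(0,c)$ and cut the last $\lfloor e^{\xi N}\rfloor$ steps into blocks of length $N^2$. By Lemma 2(a), these steps visit a positive corner except with probability $\exp(-e^{\xi N-o(N)})$. After such a visit, Lemma 1 shows that $Z_k$ is safe except with probability $O(e^{(\xi-c)N})$. As $\xi$ is arbitrary, the first bound follows.

For the second bound, let $k_0=\lfloor e^{cN}/N\rfloor$. Let $v,v'$ be a pair as in Lemma 3, and put $\theta=0$ in case (a) and $\theta=\kappa$ in case (b). Apply Lemmas 2(b), 3 and 2(b) in turn. From any state at $v$, the chain visits $z^{v'}$ within $3N^2$ steps with probability at least $\pi=e^{-(c+\theta)N-o(N)}$.

Start from $z^v$ and cut $k_0$ steps into trials of length $3N^2$. Let $E_j$ be the event that the chain stays at $v$ until trial $j$ begins and visits $z^{v'}$ during that trial. These events are disjoint, because $z^{v'}$ is not at $v$. By Lemma 1, each has probability at least $\pi/2$. Summing gives

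$$P(\text{visit }z^{v'}\text{ within }k_0\text{ steps}\mid Z_0=z^v)\ge e^{-\theta N-o(N)}. \tag{4}$$

Now consider the last $(n+1)k_0+n$ steps before time $k$. By Lemma 2(a), the first $k_0$ of them visit a positive corner $z^v$ with probability at least $1/2$. Follow a shortest path in the cube from $v$ to $x$, using Eq. (4) with $\theta=0$ while the next input is positive. If the next input is negative, go directly to $x$ with $\theta=\kappa$. There are at most $n$ moves, so $z^x$ is reached by time $k-n$ with probability at least $e^{-\kappa N-o(N)}$.

With probability at least $1/2$, the conclusion of Lemma 1 then holds until time $k-n$. In the last $n$ steps, lower all but one of the included false literals, and use the remaining steps to lower a true literal. This has probability at least $(2n)^{-n}$, causes no burst, and ends in a state ready for $x$. ■

We return to the TM and realize its randomness as follows. At step $t$, clause $j$ draws a uniform $U_{j,t}\in[0,1]$ and is selected if $U_{j,t}$ is at most the probability in Eq. (1). Each TA is *hit* with probability $1/s$, independently of everything else. Under Type I feedback, a true literal of a covering clause is raised unless it is hit, and any other literal is lowered if it is hit. Thus only a hit can lower a state or change a silent clause. Let $R=N^2$.

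**Lemma 5.** *Use the hyperparameters of Theorem 1 and any initial state.*

*(a) There is an event $\mathcal G$ of probability $1-e^{-\Omega(N^2)}$ on which the following hold. For $R\le t\le H$, every clause with no hit in $(t-R,t]$ is silent at time $t$. In steps $R+1,\dots,H$, the selection probabilities differ from $1/2$ by at most $\zeta=O(Re^{-3cN})$.*

*(b) Fix $t\in[H/2,H]$ and a set of at most $e^{cN}$ clauses. Except with probability $e^{-cN+o(N)}$, their states at time $t$ equal auxiliary states with the following property. Conditionally on a suitable σ-field, these states are independent, and each has the law of a limit chain after at least $e^{cN}$ steps.*

The proof is in Appendix E.

**Proof of Theorem 1:** The initial state is arbitrary, so by the Markov property it suffices to treat $t=H$. Call $(H-R,H]$ the final window. Its samples, hits and variables $U_{j,t}$ are independent of the state at time $H-R$.

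*Negative inputs.* By Lemmas 4 and 5(b), a given clause fails to be safe at time $H-R$ with probability at most $e^{-cN+o(N)}$. On $\mathcal G$, a clause that covers a negative input at time $H$ has a hit in the final window. If it was safe at time $H-R$, it has at least two. Hence the probability that any negative input is covered is at most

$$P(\mathcal G^c)+m\Big[e^{-cN+o(N)}\frac{2nR}{s}+\Big(\frac{2nR}{s}\Big)^2\Big]\le e^{-\lambda N/2+o(N)}. \tag{5}$$

*Positive inputs.* Fix a positive $x$ and let $g=\lceil e^{(\kappa+\lambda/10)N}\rceil$. Form $\lfloor m/g\rfloor$ disjoint groups of $g$ clauses. By Lemmas 4 and 5(b), a given group has no clause ready for $x$ at time $H-R$ with probability at most

$$\big(1-e^{-\kappa N-o(N)}\big)^g+e^{-cN+o(N)}=e^{-cN+o(N)}.$$

By Markov's inequality, at least half of the groups contain a ready clause, except with probability $e^{-cN+o(N)}$. The number $M$ of ready clauses then satisfies $M/s\ge e^{2\lambda N/5}/8$.

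Let $t^*$ be the last step of the final window with label 1. It exists except with probability at most $(1-\delta)^R$. Put $d=\lceil\lambda N/3\rceil$. If $(x,0)$ occurs at least $d$ times after $t^*$, then the last $d$ occurrences of $x$ were all mislabelled. This has probability at most $2^{-d}\le e^{-0.23\lambda N}$.

Exclude these cases, and condition on the state at time $H-R$ and on the samples of the window. For a ready clause $j$, consider the event that:

- its only hit in the window is at $t^*$, on its included false literal;
- $U_{j,t^*}\le1/3$;
- $U_{j,t}>2/3$ at every later step of the window with sample $(x,0)$.

These events are independent across clauses, and each has probability at least $s^{-1}(1-1/s)^{2nR}3^{-d}\ge 3^{-d}/(2s)$. The probability that none occurs is at most

$$\exp\big(-M3^{-d}/(2s)\big)\le\exp\big(-e^{0.03\lambda N}/48\big).$$

On $\mathcal G$, a clause for which the event occurs becomes the conjunction of the true literals of $x$ at step $t^*$. It is unchanged from then until time $H$, so the TM outputs 1 on $x$.

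Adding the failure probabilities over all positive inputs to Eq. (5) gives at most $e^{-\lambda N/5}$ for large $N$.

Finally, the TM is a finite Markov chain, and the bound holds from every state. Every stationary distribution therefore gives mass at most $e^{-\lambda N/5}$ to incorrect classifiers. The last claim follows from the ergodic theorem. ■

**Remark 1.** *The theorem is consistent with the non-absorption result of Zhang et al. (2026). The voting clauses keep changing, while the function they compute is rarely wrong.*

**Remark 2.** *The hyperparameters depend on $\delta$, and $m$ and $s$ grow with $N$. We make no claim for fixed $m$ and $s$, for inputs without full support, or for noise outside Eq. (2). The least admissible $N$ depends on $n$ and on the distribution, and we do not claim bounds polynomial in $n$.*

## 4 Convergence Analysis with Both Polarities

Now let the TM have $m$ clauses of each polarity, with vote counts $V^+$ and $V^-$. In Eq. (1), the term $\min(T,V)$ is replaced by $V^+-V^-$ clipped to $[-T,T]$. Negative clauses receive Type I feedback when $y=0$ and Type II feedback when $y=1$. The output is decided by the sign of the vote difference.

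**Theorem 2.** *Let $f$ be non-constant, let the inputs have full support, and flip every label with probability $\delta\in(0,1/2)$. Take $s,m,H$ as in Theorem 1 and $T\ge2m$. For all sufficiently large $N$, every initial state and every $t\ge H$, this TM computes $f$ at time $t$ with probability at least $1-2e^{-\lambda N/5}$.*

**Proof of Theorem 2:** The proof of Theorem 1 uses Eq. (1) only through Lemma 5(a), which needs two facts. First, Type II feedback is given with probability at least $1/4$. This follows from $T\ge2m$. Second, the selection probabilities are within $W/(2T)$ of $1/2$ whenever each polarity has at most $W$ non-silent clauses. This also remains true.

The proof thus applies to the positive clauses with target $f$ and to the negative clauses with target $1-f$. When both succeed, every input receives at least one vote of the correct polarity and none of the other. ■

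## 5 Insights for Practical Usage

The exponents in Theorem 1 are too large to serve as tuning rules, but the proof suggests three points. First, a contradictory clause may still store a correct sub-pattern, so deleting it during training can discard information. Second, for large $s$ the ratio $m/s$ controls the number of votes. We place it above $e^{\kappa N}$ to cover every sub-pattern and below $e^{cN}$ to avoid false positives. Third, under noise the inference threshold can usefully be far below $T$.

## 6 Conclusions

The TM is ε-optimal for every non-zero Boolean function under every full-support input distribution and every random label noise rate in $(0,1/2)$. The result holds from any initial state and needs no stopping rule. It rests on the inequality $\kappa<c$: a clause is exponentially more likely to store any given sub-pattern than to be unsafe.

## A Proof of Lemma 1

Stop the chain when a literal true on $x$ first reaches state $n$. Up to and including that step, the chain is at $x$ and every burst covers only $x$. For a true literal $h$, put

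$$\Phi_h=(2\eta)^{-z_h}\sum_{\ell\text{ false on }x}(2\delta)^{1-z_\ell}.$$

In a state at $x$, the sum lies in $[1,n]$.

First consider the decrement. A term of $\Phi_h$ is multiplied by $2\eta$ if $h$ is chosen, and by $2\delta$ if its own false literal is chosen. These choices are equally likely and $2\eta+2\delta=2$, so the mean is unchanged. The only exception is a discarded decrement at state $-N+1$. The affected term is then at most $(2\delta)^N\le e^{-cN}$, since $4\eta\delta\le1$.

Next consider a burst. It consists of $G$ samples $(x,1)$ and one sample $(x,0)$, where $P(G=j)=\delta\eta^j$. Ignoring the upper boundary, it multiplies $\Phi_h$ by $(2\eta)^{-G}/(2\delta)$, which has mean 1. If $z_h$ reaches the boundary, the new value of $\Phi_h$ is at most $ne^{-cN}$.

Thus the mean of the stopped $\Phi_h$ grows by at most $(n+1)e^{-cN}$ per step, from the initial value $ne^{-cN}$. If $h$ causes the stop, then $\Phi_h\ge(2\eta)^{-n}$. Markov's inequality and a union bound over $h$ finish the proof. ■

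## B Two Tools for the Limit Chain

The first tool makes short moves by prescribing every random choice.

**Lemma 6.** *Let $x$ be any input, $z$ a silent state, $1\le j\le N$, and*

$$d=\sum_{\ell\text{ true on }x}(j-z_\ell)^++\sum_{\ell\text{ false on }x}z_\ell^+ .$$

*With probability at least $e^{-O(d)}$, the chain moves in $O(d)$ steps from $z$ to a state at $x$ with all true literals at least $j$, and changes each coordinate by $O(d)$.*

**Proof:** In each step, lower an included literal that is false on $x$. One exists because the state is silent.

If a burst begins and $x$ is not covered, end it at once with a covered sample $(v,0)$. Some literal true on $x$ is false on $v$. It is excluded, and this sample raises it. We never lower a literal true on $x$, so there are at most $d$ such bursts. Each adds at most $n$ to $\sum_{\ell\text{ false}}z_\ell^+$, while each decrement subtracts 1.

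Hence a burst covering $x$ begins within $(n+1)d$ steps. Let it consist of at most $d$ samples $(x,1)$, enough to bring the true literals to $j$, followed by $(x,0)$. We have prescribed $O(d)$ choices, each with probability at least $\min\{1/(2n),\min_{v,y}P(v,y)\}>0$. ■

The second tool makes long moves. Run the chain in continuous time, lowering each literal at rate 1, with instantaneous bursts. A *tilt* is a law $Q$ under which literal $\ell$ is lowered at a rate $r_\ell$ that depends on $z/N$ and takes finitely many values in $(0,2]$. Under $Q$, a covered input $x$ receives label 1 with probability $\tilde q(x)$, where either $\tilde q=q$ or $\tilde q\equiv1/2$.

Let $D_\ell$ count the attempted decrements of $\ell$. Let $A_x$ and $B_x$ count the covered samples $(x,1)$ and $(x,0)$. Divide states, counts and time by $N$, and fix a scaled horizon $\tau_*$. A *fluid path* is a sample path of a subsequential limit in law under $Q$. Distances are in the maximum norm.

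**Lemma 7.** *For any sequence of initial states, the scaled processes are tight. Fluid paths are Lipschitz, with $|z_\ell'|\le\Lambda/2$ for $\Lambda=4+8n/\delta$. At almost every time they satisfy:*

*(F1) If $|z_\ell|<1$, then $z_\ell'=\sum_{x:\,\ell\text{ true}}A_x'+\sum_{x:\,\ell\text{ false}}B_x'-D_\ell'$. At $z_\ell=-1$ the relation holds with $\ge$, and at $z_\ell=1$ with $\le$.*

*(F2) $A_x'=B_x'=0$ if some literal false on $x$ has $z_\ell>0$.*

*(F3) $A_x'=\tilde q(x)(A_x'+B_x')$.*

*(F4) Some bit has both of its coordinates non-negative.*

*(F5) $D_\ell'=r_\ell$ wherever $r_\ell$ is locally constant. Literals with identical rate functions have identical $D_\ell$.*

*Put $I(r)=r\log r-r+1$, and define the cost of the tilt as*

$$\int_0^{\tau_*}\sum_\ell I(r_\ell)\,d\tau+\sum_x\Big[A_x(\tau_*)\log\frac{\tilde q(x)}{q(x)}+B_x(\tau_*)\log\frac{1-\tilde q(x)}{1-q(x)}\Big]. \tag{6}$$

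*Suppose that every fluid path meets a set $\mathcal K$, and that the cost is at most $J+o(1)$ with $Q$-probability tending to 1. Then, for each fixed $\epsilon>0$, the untilted chain comes within $\epsilon N$ of $N\mathcal K$ in $O(N)$ steps with probability at least $e^{-JN-o(N)}$.*

**Proof:** Each $D_\ell$ is dominated by a Poisson process of rate 2. The numbers of covered samples in the bursts are dominated by independent geometric variables of mean $1/\delta$. The functional law of large numbers gives tightness and the Lipschitz bounds. It also shows that no single burst is visible in the limit.

Before scaling, $D_\ell-\int r_\ell$ and $(1-\tilde q(x))A_x-\tilde q(x)B_x$ are martingales of variance $O(N)$. They vanish in the limit, which gives (F5) and (F3). Decrements are discarded only at the bottom state and increments only at the top state, which gives (F1). A coordinate that is positive in the limit is included throughout a time interval for large $N$, which gives (F2). Silence gives (F4).

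The log-likelihood ratio $\log(dQ/dP)$ is $\sum_\ell[\int\log r_\ell\,dD_\ell-\int(r_\ell-1)]$ plus the label terms. Replacing $D_\ell$ by its compensator changes it by a martingale of variance $O(N)$, and gives $N$ times Eq. (6). So, with $Q$-probability tending to 1, the chain reaches the stated neighbourhood in $O(N)$ steps and $dQ/dP\le e^{JN+o(N)}$. Changing measure on this event proves the last claim. ■

The sequence of initial states is arbitrary, so the resulting bounds are uniform over the initial states considered. Write $a=\sum_xA_x'$ and $b=\sum_xB_x'$. Call $x$ *active* if $A_x'+B_x'>0$.

**Motion at one input.** Suppose a fluid path starts with the true coordinates of $x$ positive and the false coordinates non-positive. While the true coordinates stay positive, only $x$ can be active, by (F2). A false coordinate cannot become positive, since it could not increase while positive. By (F4), the largest false coordinate is therefore 0. A Lipschitz function has derivative 0 almost everywhere on its zero set. Hence, almost everywhere,

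$$b=r_\ell\ \text{ for each false $\ell$ with }z_\ell=0,\qquad a=\frac{\tilde q(x)}{1-\tilde q(x)}\,b. \tag{7}$$

Here the rate of a literal is locally constant where its coordinate is 0, in every tilt to which we apply Eq. (7). Away from the boundaries, true coordinates move at speed $a-r_\ell$ and false coordinates at speed $b-r_\ell$.

Below, $\epsilon>0$ is small and fixed, and the constants in $O(\epsilon)$ and $O(\epsilon N)$ do not depend on it. Each construction has a bounded number of stages of $O(N)$ steps, so it takes fewer than $N^2$ steps for large $N$. We let $\epsilon\to0$ after $N\to\infty$.

## C Proof of Lemma 2

**Part (b).** By Lemma 6, we can bring all true literals to at least $\epsilon N$ with probability $e^{-O(\epsilon N)}$. Next apply the tilt with $\tilde q=q$ in which a false literal has rate $1-\epsilon$ while its scaled state is below $-\epsilon$. All other rates are 1.

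Eq. (7) gives $b=1$ and $a=\eta/\delta>1$. The true coordinates rise at speed $\gamma/\delta$ until they reach 1. A false coordinate below $-\epsilon$ rises at speed at least $\epsilon$. By time $1/\epsilon+\delta/\gamma$, the path is within $\epsilon$ of the scaled corner. Since $I(1-\epsilon)\le\epsilon^2$, the cost is $O(\epsilon)$. By Lemma 7, the chain comes within $O(\epsilon N)$ of $z^x$ with probability $e^{-O(\epsilon N)}$.

Apply Lemma 6 with $j=N$. Then repeatedly lower all included false literals and end the resulting burst with $(x,0)$. Each round raises every previously excluded false literal by one and restores the others. After $O(\epsilon N)$ rounds the state is $z^x$. The total probability is at least $e^{-O(\epsilon N)}$, which proves (b).

**Part (a).** Let $\mathcal K$ be the set of scaled states for which, for some positive $x$, all true coordinates are non-negative and all false coordinates are non-positive. It contains the origin. By Lemma 6 and the construction in (b), it suffices to come within $O(\epsilon N)$ of $N\mathcal K$ with probability $e^{-O(\epsilon N)}$.

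For bit $i$, let $h_i$ and $l_i$ be the larger and smaller of its two coordinates, and let $\sigma_i=h_i+l_i$. Use the tilt with $\tilde q=q$ in which both literals of bit $i$ have rate $1-\epsilon$ when $\sigma_i<-\epsilon$, and rate 1 otherwise. Define

$$L=\max_i l_i,\qquad \Psi_1=\max_i\sigma_i,\qquad \Psi_2=(-\epsilon-\min_i\sigma_i)^+,\qquad \Psi_3=\max_i(h_i-l_i),$$

and $\Psi=\Psi_1+\Psi_2+\epsilon\Psi_3/\Lambda$. By (F4), $\Psi_1\ge2L\ge0$, so $0\le\Psi\le6$. Also $|\Psi_3'|\le\Lambda$. Let $\gamma_0>0$ be the minimum of $1-2q(x)$ over negative inputs, or 1 if there are none. We claim that

$$\Psi'\le-\epsilon\gamma_0/\Lambda\quad\text{at almost every time with }\operatorname{dist}(z,\mathcal K)>\epsilon. \tag{8}$$

Fix such a time at which all these functions are differentiable. A non-negative function has derivative 0 at any zero where it is differentiable. Thus a maximum or minimum has the same derivative as each function attaining it. Put $E=a+b$. By (F1), the two coordinates of any bit together receive increments at rate $E$.

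First,

$$\Psi_1'\le E-2. \tag{9}$$

Indeed, if $\Psi_1>0$, a maximizing bit has $l_i>-1$. If $\Psi_1=0$, the bit given by (F4) is maximizing and has $l_i=0$. In both cases its rates are 1, and (F1) gives Eq. (9).

*Case 1: $\Psi_2>0$.* A bit with minimal $\sigma_i$ has $h_i<1$ and rates $1-\epsilon$. So $\Psi_2'\le-E+2-2\epsilon$. With Eq. (9), this gives $\Psi'\le-\epsilon$.

*Case 2: $\Psi_2=0$ and $L>0$.* Here $\Psi_2'=0$, and $E=0$ by (F2). So $\Psi'\le-2+\epsilon$.

*Case 3: $\Psi_2=0$ and $L=0$.* Now $\Psi_2'=L'=0$, and every $\sigma_i\ge-\epsilon$. If a positive input were active, its false coordinates would be non-positive and its true coordinates at least $-\epsilon$. This contradicts $\operatorname{dist}(z,\mathcal K)>\epsilon$. Hence only negative inputs are active, and (F3) gives

$$a-b\le-\gamma_0E. \tag{10}$$

Take a bit with $l_i=0$. Its rates are 1 and $l_i'=0$. If $h_i=0$, both its coordinates have derivative 0, so $E=2$. If $h_i>0$, its lower literal is false on every active input, so $b=1$, and Eq. (10) gives $a\le1$. In either case $1\le E\le2$. By Eq. (9), $\Psi_1'\le0$.

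If $\Psi_3\le\epsilon$, then $l_i\le0$ and $\sigma_i\ge-\epsilon$ would put every coordinate in $[-\epsilon,\epsilon]$. This is impossible because $0\in\mathcal K$. So a bit attaining $\Psi_3$ has $h_i=(\sigma_i+\Psi_3)/2>0\ge l_i$. Its upper literal is true on every active input. By (F1), (F5) and Eq. (10),

$$\Psi_3'\le a-b\le-\gamma_0 .$$

This proves Eq. (8). Every fluid path therefore comes within $\epsilon$ of $\mathcal K$ by time $\tau_*=7\Lambda/(\epsilon\gamma_0)$. The cost is at most $2n\epsilon^2\tau_*=O(\epsilon)$, and Lemma 7 completes the proof. ■

## D Proof of Lemma 3

Let $v=x'$ in part (a), and let $v$ be a negative neighbour of $x$ in part (b). Let $\alpha$ be the literal that is true on $x$ and false on $v$. The *other* coordinates are those of the $n-1$ bits on which $x$ and $v$ agree.

**Stage 1: crossing to $v$.** Start from $z^x$. Use the tilt with $r_\alpha=2\eta$, $r_{\neg\alpha}=2\delta$, all other rates 1, and $\tilde q\equiv1/2$.

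The false coordinates start at 0 and receive the same increments, and $\neg\alpha$ has the smallest rate among them. So it is the one that stays at 0, and Eq. (7) gives $a=b=2\delta$. For $0\le\tau\le1/(2\gamma)$, the fluid path is

$$z_\alpha=1-2\gamma\tau,\qquad z_{\neg\alpha}=0,\qquad z_{\text{other true}}=1-\gamma\tau,\qquad z_{\text{other false}}=-\gamma\tau .$$

It ends at the point $w$ where these four values are $0,0,\frac12,-\frac12$. By Eq. (6), the cost tends to

$$\frac1{2\gamma}\Big[I(2\eta)+I(2\delta)+2\delta\log\frac1{2\eta}+2\delta\log\frac1{2\delta}\Big]=\frac{(2\eta-2\delta)\log(2\eta)}{2\gamma}=c .$$

Apply Lemma 7, and then Lemma 6 with input $v$ and $j=\lceil\epsilon N\rceil$. With probability at least $e^{-cN-O(\epsilon N)}$, the chain reaches a state at $v$ that has $z_{\neg\alpha}\ge\epsilon N$ and lies within $C\epsilon N$ of $Nw$. Here $C$ does not depend on $\epsilon$. This proves (a).

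**Stage 2: erasing the clause at $v$.** Now $v$ is negative. Put $\beta=1-2q(v)$, so that $0<\beta\le\gamma$ by Eq. (2). Use the tilt with $r_\alpha=1+\beta$, $r_{\neg\alpha}=1-\beta$, all other rates 1, and $\tilde q=q$.

While the other false coordinates are negative, $\alpha$ is the only false coordinate of $v$ at 0. Eq. (7) then gives $b=1+\beta$ and $a=1-\beta$. Hence $z_{\neg\alpha}$ stays constant and positive. The other true coordinates fall at speed $\beta$, and the other false coordinates rise at speed $\beta$.

This description is valid until time $(1/2-C\epsilon)/\beta$, when every coordinate is within $2C\epsilon$ of 0. The cost is at most

$$\frac{I(1+\beta)+I(1-\beta)}{2\beta}\le\frac{I(1+\gamma)+I(1-\gamma)}{2\gamma}=\kappa .$$

The inequality holds because the numerator is convex in $\beta$ and vanishes at 0.

By Lemma 7, the chain reaches a state with all coordinates $O(\epsilon N)$ in absolute value. From there, Lemma 6 leads to a state at $x'$ with probability $e^{-O(\epsilon N)}$. The total probability is at least $e^{-(c+\kappa)N-O(\epsilon N)}$, which proves (b). ■

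## E Proof of Lemma 5

**Part (a).** Let $W=4nRm/s$. Let $\mathcal G$ be the event that every window $(t-R,t]$ with $R\le t\le H$ has the following two properties:

1. For every clause $j$ and input $x$, at least $N$ steps of the window have sample $(x,0)$ and $U_{j,\cdot}\le1/4$.
2. The window contains at most $W$ hits in the whole TM.

The first count is binomial with mean $\Omega(N^2)$. The second is binomial with mean $W/2\ge N^2$. Since $m$ and $H$ are $e^{O(N)}$, Chernoff bounds and a union bound give $P(\mathcal G^c)\le e^{-\Omega(N^2)}$.

Assume $\mathcal G$, and suppose that a clause has no hit in a window but covers $x$ at its end. Its states never decreased, so it covered $x$ throughout the window. Since $u_2\ge1/4$, it received Type II feedback on $x$ at least $N$ times. The literals false on $x$ are then included, a contradiction.

Thus at most $W$ clauses are non-silent at each time in $[R,H]$. By Eq. (1), we may take $\zeta=W/(2T)\le2nRm/s^2=O(Re^{-3cN})$.

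**Part (b).** Let $\mathcal S$ be the set of clauses and $g=|\mathcal S|\le e^{cN}$. Scan the steps from $R+1$ onwards. Call a scanned step a *tick* of $j\in\mathcal S$ if its label is 1, $U_{j,\cdot}\le1/2$, and exactly one TA of $\mathcal S$ is hit, that TA belonging to $j$. The $R$ steps after a tick form its *block*, and the scan skips them.

Condition on the history up to time $R$ and on the times and owners of all ticks. The scan never examines a block. Hence the blocks are conditionally independent and have their original law. By symmetry, the literals hit at the ticks are uniform, and independent of each other and of the blocks.

Start a limit chain for each $j\in\mathcal S$ from its state at time $R$. At each tick of $j$ up to time $t$, perform one step with the literal that was hit. For the burst, use the samples of the block with $U_{j,\cdot}\le1/2$, followed by fresh independent samples if needed. These are conditionally independent limit chains, and the conditioning fixes their numbers of steps. If some initial state is not silent, or some clause has fewer than $e^{cN}$ ticks, use arbitrary independent limit chains run for $\lceil e^{cN}\rceil$ steps instead.

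Consider the following exceptional events.

1. Two hits in $\mathcal S$ occur within $R$ steps of each other by time $H$, or a hit in $\mathcal S$ falls in $[1,R]\cup(t-R,t]$. The probability is $O(HRg^2/s^2+Rg/s)\le e^{-cN+o(N)}$.
2. A clause $j\in\mathcal S$ is hit by time $H$, and $|U_{j,\cdot}-1/2|\le\zeta$ at that step or one of the next $R$ steps. The probability is $O(gHR\zeta/s)\le e^{-cN+o(N)}$.
3. For some $j\in\mathcal S$, fewer than $e^{cN}$ steps of $(R,t]$ have label 1, $U_{j,\cdot}\le1/2$ and a hit in $j$. This count is binomial with mean $\Omega(Ne^{cN})$, so the probability is at most $g\exp(-e^{cN})$ for large $N$.

Suppose that $\mathcal G$ holds and none of these events occurs. All clauses of $\mathcal S$ are silent at time $R$. No hit in $\mathcal S$ up to time $t$ lies in a block, so each clause has at least $e^{cN}$ ticks.

A silent clause changes only when it is hit. At a hit and during the next $R$ steps, it is selected exactly when $U_{j,\cdot}\le1/2$. Therefore a decrement is attempted exactly at its ticks. During the following block it has no hits, so Table 1 coincides with the burst rule. By part (a), the clause is silent at the end of the block, so the burst needed no fresh samples. All these blocks end by time $t$. By induction over the ticks, the clauses and the limit chains have the same states at time $t$. ■
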